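# Sections of the Subdifferential and Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ and $h$ be proper lower semicontinuous convex functions on a Banach space which have a common subgradient at each point of $\operatorname{dom}\partial g$. We prove that $h-g$ is constant on $\operatorname{dom}\partial g$ if and only if $h$ is continuous as a function on the graph of $\partial g$ with the norm topology. If, in addition, the two subdifferentials have the same domain, then $h=g+\mathrm{const}$ everywhere. It follows that Rockafellar's integration formula holds on $\operatorname{dom}\partial g$ for every selection of $\partial g$ whose norm is bounded by a positive nondecreasing function $\Phi$ of the least norm of a subgradient. It holds on $\operatorname{dom}g$ if $\int_1^\infty dt/\Phi(t)=\infty$. In every infinite-dimensional Banach space the continuity assumption cannot be omitted and the integral condition is sharp.

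*Keywords:* Convex function, subdifferential, selection, Moreau–Rockafellar theorem, Rockafellar function.

*2020 Mathematics Subject Classification:* 52A41, 49J53, 26E15, 47H05.

## 1. Introduction

By the Moreau–Rockafellar Theorem, two proper lower semicontinuous convex functions $g$ and $h$ on a Banach space $X$ differ by a constant as soon as $\partial g\subset\partial h$. Behind this fact stands Rockafellar's formula, which rebuilds $g$ from finite chains of subgradients. Both results involve all the subgradients of $g$. We study what remains of them when only one subgradient is available at each point.

Write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions $X\to\mathbb R\cup\{+\infty\}$, and $B^*$ for the closed unit ball of $X^*$. For $g\in\Gamma(X)$ we use the following terms.

- A *section* of $\partial g$ is an operator $T\subset\partial g$ with $\operatorname{dom}T=\operatorname{dom}\partial g$. It may be single-valued. We set $s_T(x):=\inf\{\|q\|:q\in T(x)\}$ and $s_g:=s_{\partial g}$.
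- A *gauge* is a nondecreasing function $\Phi:[0,\infty)\to(0,\infty)$. It is an *Osgood gauge* if
$$\int_1^\infty\frac{dt}{\Phi(t)}=\infty.\tag{1}$$
- A function $h$, finite on $\operatorname{dom}\partial g$, is *continuous along $\partial g$* if $h(x_k)\to h(x)$ whenever $(x_k,p_k)\to(x,p)$ in $\operatorname{gph}\partial g$, both components converging in norm.

The last property is weaker than continuity of the restriction of $h$ to $\operatorname{dom}\partial g$. A function $h\in\Gamma(X)$ has it whenever
$$s_h(x)\le\Phi(s_g(x))\quad\text{for all }x\in\operatorname{dom}\partial g\tag{2}$$
with some gauge $\Phi$, because $|h(x)-h(y)|\le\max\{s_h(x),s_h(y)\}\|x-y\|$ on $\operatorname{dom}\partial h$. In particular, $g$ itself has it.

**Theorem 1.1.** *Let $X$ be a Banach space, $g,h\in\Gamma(X)$ and $\gamma\ge0$. Assume that*
$$\partial h(x)\cap\big(\partial g(x)+\gamma B^*\big)\ne\varnothing\quad\text{for all }x\in\operatorname{dom}\partial g.\tag{3}$$
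*Then $h-g$ is $\gamma$-Lipschitz on $\operatorname{dom}\partial g$ if and only if $h$ is continuous along $\partial g$.*

*In that case there is a $\gamma$-Lipschitz function $\ell:X\to\mathbb R$ such that $h\le g+\ell$ on $X$, with equality on $\operatorname{dom}\partial g$. Moreover, equality holds*

*(a) on $X$, if $\operatorname{dom}\partial h=\operatorname{dom}\partial g$;*

*(b) on $\operatorname{dom}g$, if (2) is satisfied with an Osgood gauge.*

For $\gamma=0$, condition (3) asks for one common subgradient per point, and $\ell$ is a constant. Taking $\Phi(t)=1+t$ in (2), we get from (a) the following.

**Corollary 1.2.** *Let $X$ be a Banach space and let $g,h\in\Gamma(X)$ satisfy $\operatorname{dom}\partial g=\operatorname{dom}\partial h$. If at each point $x$ of this set some element of least norm of $\partial g(x)$ belongs to $\partial h(x)$, then $h=g+\mathrm{const}$.*

We now place these statements among earlier results. The classical theorem is due to Moreau [14] in Hilbert space and to Rockafellar [16, 17] in Banach space. Other proofs use reduction to one dimension [19, 3], Ekeland's principle [9], or slopes [10]. Konstantinov and Zlateva [11] construct the chains in Rockafellar's formula by an epsilon subdifferential method, which on $\operatorname{dom}\partial g$ gives an error $O(\sqrt\varepsilon)$ with chains of length $O(1/\sqrt\varepsilon)$. Thibault and Zagrodny [20] show, also for nonconvex $g$, that the full inclusion $\partial g\subset\partial h+\gamma B^*$ forces the two functions to differ by a $\gamma$-Lipschitz one. For convex $g$ this inclusion implies (3), and also (2) with $\Phi(t)=1+\gamma+t$.

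Partial information on the subdifferential is known to suffice under restrictions on the space or on the functions. In Hilbert space a maximal monotone operator is determined by its section of least norm, see Brezis [4]. Corollary 1.2 extends the subdifferential case of this to all Banach spaces. For functions bounded below, $s_g$ alone determines $g$ up to a constant, by Pérez-Aros, Salas and Vilches [15] in Hilbert space and by Thibault and Zagrodny [21] in Banach space. Without a lower bound this fails, as the functions $\pm t$ on $\mathbb R$ show. Benoist and Daniilidis [2] recover a function from a part of its subdifferential under the Radon–Nikodym property and a coercivity assumption.

Closest to (3) is the observation of Gribonval and Nikolova [8], made in Hilbert space, that functions whose subdifferentials meet at each point of a polygonally connected set differ by a constant on that set. The difficulty in Theorem 1.1 is that $\operatorname{dom}\partial g$ need not be polygonally connected.

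We turn to Rockafellar's formula. Given a section $T$ of $\partial g$ and $(\bar x,\bar p)\in\operatorname{gph}T$, put
$$R_T^n(x):=\sup\Big\{\sum_{i=0}^{n-1}\langle q_{i+1},x_i-x_{i+1}\rangle:\ x_0=x,\ (x_n,q_n)=(\bar x,\bar p),\ q_i\in T(x_i),\ 1\le i\le n\Big\}$$
and $R_T:=\sup_{n\ge1}R^n_T$. The formula in question is
$$g(x)=g(\bar x)+R_T(x).\tag{4}$$

**Theorem 1.3.** *Let $X$ be a Banach space, $g\in\Gamma(X)$, $T$ a section of $\partial g$, and $(\bar x,\bar p)\in\operatorname{gph}T$.*

*(i) Formula (4) holds on $\operatorname{dom}\partial g$ if and only if $R_T$ is continuous along $\partial g$. This is so if, for some gauge $\Phi$,*
$$s_T(x)\le\Phi(s_g(x))\quad\text{for all }x\in\operatorname{dom}\partial g.\tag{5}$$
*Whenever (4) holds on $\operatorname{dom}\partial g$, we have for all $x\in X$*
$$g(\bar x)+R_T(x)=\sup\{g(y)+\langle q,x-y\rangle:(y,q)\in\operatorname{gph}T\}.\tag{6}$$

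*(ii) If (5) is satisfied with an Osgood gauge, then (4) holds on $\operatorname{dom}g$, and for all $(x,p)\in\operatorname{gph}\partial g$ and $n\ge1$*
$$0\le g(x)-g(\bar x)-R^n_T(x)\le\frac{\langle p-\bar p,x-\bar x\rangle}{n}.\tag{7}$$

For $T=\partial g$ the right-hand side of (6) equals $g(x)$ at every $x\in X$, by [5]. So Theorem 1.3 contains Rockafellar's theorem in the form [11, Theorem 1.2]. Estimate (7) retains the order of convergence obtained in [11], for instance when the chains are drawn from a single selection of least norm. This order is optimal: for $g(x)=x^2/2$ on $\mathbb R$ the error equals $(x-\bar x)^2/(2n)$.

Our last result shows that the assumptions on continuity and on the gauge are needed.

**Theorem 1.4.** *Let $X$ be any infinite-dimensional Banach space.*

*(i) There are $g,h\in\Gamma(X)$ with $\operatorname{dom}g=\operatorname{dom}h$ and $\operatorname{dom}\partial g=\operatorname{dom}\partial h$ such that $T:=\partial g\cap\partial h$ is a section of both subdifferentials, while $h-g$ takes exactly two values on $\operatorname{dom}\partial g$. For a suitable $\bar x$, formula (4) fails at a point of $\operatorname{dom}\partial g$.*

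*(ii) Let $\Phi$ be a gauge that does not satisfy (1). Then there are $g,h\in\Gamma(X)$, a single-valued section $T$ of $\partial g$ with $T\subset\partial h$, and $\hat x\in\operatorname{dom}g$, such that (2) and (5) hold, $h=g$ on $\operatorname{dom}\partial g$, and*
$$g(\bar x)+R_T(\hat x)\le h(\hat x)<g(\hat x)\quad\text{for every }(\bar x,\bar p)\in\operatorname{gph}T.$$

The proof of Theorem 1.1 takes place on $\operatorname{gph}\partial g$, which is always complete, whereas $\operatorname{dom}\partial g$ need not be. In Hilbert space, Minty's parametrization [13] joins any two points of the graph by a Lipschitz curve. As a substitute in an arbitrary Banach space we prove a mean value inequality on the graph. A category argument then removes the need for any bound on the subgradients in (3).

Section 2 collects the tools. Section 3 contains the mean value inequality. Theorems 1.1, 1.3 and 1.4 are proved in Sections 4, 5 and 6, respectively.

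## 2. Preliminaries and notations

All spaces are real. In Sections 2–5 we fix a Banach space $X$ and $g\in\Gamma(X)$, and abbreviate $D:=\operatorname{dom}\partial g$, $G:=\operatorname{gph}\partial g$. For $z=(x,p)\in X\times X^*$ let
$$\|z\|:=\|x\|+\|p\|,\qquad c(z):=\langle p,x\rangle,\qquad E(z):=\tfrac12\|x\|^2+\tfrac12\|p\|^2+c(z).$$
Then $E(z)\ge0$ and $E(z)\ge\frac14\|z\|^2+c(z)$. The set $G$ is norm closed, and monotonicity of $\partial g$ means that $c(z-z')\ge0$ for $z,z'\in G$.

For $x\in\operatorname{dom}g$ and $\varepsilon\geq0$, we write $p\in\partial_\varepsilon g(x)$ if $g(y)\ge g(x)+\langle p,y-x\rangle-\varepsilon$ for all $y$. We use freely that $g$ has a continuous affine minorant, and that $\partial(g+f)=\partial g+\partial f$ for continuous convex $f:X\to\mathbb R$. Two further classical results are needed.

**Theorem 2.1** (Ekeland [6]). *Let $(M,d)$ be a complete metric space and let $\psi:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. If $\psi(z_0)<\infty$ and $\varepsilon>0$, then there is $z\in M$ with $\psi(z)\le\psi(z_0)$ and $\psi(z)\le\psi(z')+\varepsilon d(z,z')$ for all $z'\in M$.*

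**Theorem 2.2** (Brøndsted–Rockafellar [5]). *If $\alpha,\beta>0$ and $p\in\partial_{\alpha\beta}g(x)$, then there is $(y,q)\in G$ with $\|y-x\|\le\alpha$ and $\|q-p\|\le\beta$.*

The next property is known. It goes back to Gossez [7] and is called quasidensity by Simons [18]. We include the short proof.

**Lemma 2.3.** *For every $z\in X\times X^*$ we have $\inf_{z'\in G}E(z'-z)=0$.*

**Proof.** If $z=(x,p)$, replacing $g$ by $g(\cdot+x)-p$ reduces the claim to $z=0$. The function $g+\frac12\|\cdot\|^2$ is bounded below and has bounded sublevel sets. Theorem 2.1 and the sum rule give a bounded sequence $(x_k)$, together with $p_k\in\partial g(x_k)$ and $j_k\in\partial(\frac12\|\cdot\|^2)(x_k)$, such that $\|p_k+j_k\|\le1/k$. Since $\|j_k\|^2=\|x_k\|^2=\langle j_k,x_k\rangle$, we have $E(x_k,-j_k)=0$. As $E$ is Lipschitz on bounded sets, $E(x_k,p_k)\to0$. □

Condition (1) enters only through the following refinement of the graphical density of $D$ in $\operatorname{dom}g$; compare [5, 3].

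**Lemma 2.4.** *Let $\Phi$ be an Osgood gauge and $x\in\operatorname{dom}g$. There are $y_k\in D$ with*
$$y_k\to x,\qquad g(y_k)\to g(x),\qquad \Phi(s_g(y_k))\,\|y_k-x\|\to0.$$

**Proof.** The numbers $m_n:=\inf_y\{g(y)+2^n\|y-x\|\}$ are nondecreasing, do not exceed $g(x)$, and are finite for large $n$. Below, $n$ is large. Apply Theorem 2.1 with $\varepsilon=1$, starting from a $2^{-n}$-minimizer, and then the sum rule. This gives $y_n\in D$ with
$$g(y_n)+2^n\|y_n-x\|\le m_n+2^{-n},\qquad s_g(y_n)\le2^n+1\le2^{n+1}.$$
Since $m_{n-1}\le g(y_n)+2^{n-1}\|y_n-x\|$, we obtain
$$2^{n-1}\|y_n-x\|\le m_n-m_{n-1}+2^{-n}.$$
Hence $\sum_n2^n\|y_n-x\|<\infty$. In particular $y_n\to x$. Also $g(y_n)\to g(x)$, because $g(y_n)\le g(x)+2^{-n}$ and $g$ is lower semicontinuous.

By (1) and the monotonicity of $\Phi$ we have $\sum_n2^n/\Phi(2^{n+1})=\infty$. Comparing the two series gives $\liminf_n\Phi(2^{n+1})\|y_n-x\|=0$, and it remains to pass to a subsequence. □

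## 3. Properties of the graph of the subdifferential

For $\kappa>0$ let $\|(x,p)\|_\kappa:=\|x\|+\kappa\|p\|$, and for $z,z'\in G$ let
$$\rho_\kappa(z,z'):=\|z-z'\|_\kappa+4\sqrt{\kappa\,c(z-z')}.$$
The first lemma says that the metric slope of $\rho_\kappa(\cdot,\bar z)$ on $(G,\|\cdot\|_\kappa)$ is at least $1$ at every point other than $\bar z$.

**Lemma 3.1.** *Let $z,\bar z\in G$ be distinct, $\kappa>0$ and $\theta\in(0,1)$. Every neighbourhood of $z$ contains a point $z'\in G\setminus\{z\}$ with*
$$\rho_\kappa(z',\bar z)\le\rho_\kappa(z,\bar z)-\theta\|z'-z\|_\kappa.$$

**Proof.** Write $\bar z=(\bar x,\bar p)$. Replacing $g$ by $\kappa\,(g(\cdot+\bar x)-\bar p)$, we may assume that $\bar z=0$ and $\kappa=1$. Then $c\ge0$ on $G$. Put $\rho:=\rho_1(\cdot,0)$.

Fix $t\in(0,1)$. For $\eta\in(0,1]$, Lemma 2.3 provides $z'\in G$ such that $w:=z'-(1-t)z$ satisfies $E(w)\le t\eta$. Thus $c(w)\le t\eta-\frac14\|w\|^2$. As $c$ is a quadratic form,
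$$t\,c(z')+(1-t)\,c(z'-z)=t(1-t)\,c(z)+c(w).$$
Since $c(z'-z)\ge0$, it follows that
$$c(z')+\frac{\|w\|^2}{4t}\le(1-t)\,c(z)+\eta.\tag{8}$$
By the Cauchy–Schwarz inequality and (8),
$$\sqrt{c(z')}+\frac{\|w\|}2\le\sqrt{1+t}\,\sqrt{(1-t)c(z)+\eta}\le\sqrt{c(z)}+\sqrt{2\eta}.$$
From $z'=(1-t)z+w$ and $z'-z=w-tz$ we also have $\|z'\|+\|z'-z\|\le\|z\|+2\|w\|$. Together these give
$$\rho(z')+\|z'-z\|\le\rho(z)+4\sqrt{2\eta}.\tag{9}$$

The continuous function $E(\cdot-(1-t)z)$ takes at $z$ the value $E(tz)\ge t^2\|z\|^2/4>0$. So there is $r>0$, depending on $t$ but not on $\eta$, such that $\|z'-z\|\ge r$ for all sufficiently small $\eta$. Choose such an $\eta$ with $4\sqrt{2\eta}\le(1-\theta)r$. Then $z'\ne z$, and (9) yields the required inequality.

Finally, (8) gives $\|z'-z\|\le t\|z\|+2\sqrt{t(c(z)+1)}$, which tends to $0$ with $t$. □

Let $u:G\to\mathbb R$ and $\lambda\ge0$. We call $u$ *$\lambda$-calm* (from below) at $z=(x,p)\in G$ if for every $\varepsilon>0$
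$$u(z')\ge u(z)-(\lambda+\varepsilon)\|x'-x\|\quad\text{for all }z'=(x',p')\in G\text{ close enough to }z.$$
We pass from Lemma 3.1 to a global estimate by Ekeland's principle, as is customary in the theory of slopes; see [1, 10].

**Proposition 3.2.** *Let $u:G\to\mathbb R$ be continuous, $z_0,z_1\in G$ and $\kappa>0$. If $u$ is $\lambda$-calm at every $z\in G$ with $\|z-z_1\|_\kappa\le\rho_\kappa(z_0,z_1)$, then*
$$u(z_0)-u(z_1)\le\lambda\,\rho_\kappa(z_0,z_1).$$

**Proof.** Fix $\mu>\lambda$, and choose $\theta\in(0,1)$ and $\varepsilon>0$ with $\mu\theta>\lambda+2\varepsilon$. Apply Theorem 2.1 on $(G,\|\cdot\|_\kappa)$, starting from $z_0$, to
$$\psi:=\mu\,\rho_\kappa(\cdot,z_1)+\max\{u(z_0)-u(\cdot),0\}.$$
The resulting point $z$ satisfies $\psi(z)\le\mu\rho_\kappa(z_0,z_1)$. Hence $\|z-z_1\|_\kappa\le\rho_\kappa(z_0,z_1)$, and $u$ is $\lambda$-calm at $z$.

If $z\ne z_1$, then Lemma 3.1 and calmness give $z'\in G\setminus\{z\}$ with
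$$\psi(z')-\psi(z)\le(-\mu\theta+\lambda+\varepsilon)\|z'-z\|_\kappa<-\varepsilon\|z'-z\|_\kappa,$$
contrary to the choice of $z$. So $z=z_1$, and $u(z_0)-u(z_1)\le\psi(z_1)\le\mu\rho_\kappa(z_0,z_1)$. Let $\mu\downarrow\lambda$. □

**Corollary 3.3.** *Let $u:G\to\mathbb R$ be continuous and $\lambda$-calm at every point of a relatively open set $U\subset G$. Write $z_i=(x_i,p_i)$.*

*(i) If $U=G$, then $|u(z_0)-u(z_1)|\le\lambda\|x_0-x_1\|$ for all $z_0,z_1\in G$.*

*(ii) In general, each $z\in U$ has a neighbourhood $V\subset U$ in $G$ such that $|u(z_0)-u(z_1)|\le6\lambda\|x_0-x_1\|$ for all $z_0,z_1\in V$.*

**Proof.** For (i), let $\kappa\downarrow0$ in Proposition 3.2 and use symmetry.

For (ii), choose $R>0$ such that $U$ contains all $z'\in G$ with $\|z'-z\|\le13R$, and let $V:=\{z'\in G:\|z'-z\|<R\}$. Given $z_0,z_1\in V$, take $r$ with $\|x_0-x_1\|<r\le2R$ and set $\kappa:=r/(2R)\le1$. Then $\kappa\|p_0-p_1\|\le r$, so $\rho_\kappa(z_0,z_1)\le6r$. If $z'\in G$ and $\|z'-z_1\|_\kappa\le6r$, then $\|z'-z_1\|\le6r/\kappa=12R$, so $z'\in U$. Proposition 3.2 gives $u(z_0)-u(z_1)\le6\lambda r$. Let $r\downarrow\|x_0-x_1\|$ and use symmetry. □

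## 4. Proof of Theorem 1.1

If $h-g$ is Lipschitz on $D$, then $h$ is continuous along $\partial g$, because $g$ is.

Conversely, assume that $h$ is continuous along $\partial g$. By (3), the function $u:=h-g$ is finite on $D$. We regard it also as a function on $G$, by $u(x,p):=u(x)$, and as such it is continuous. Adding two subgradient inequalities gives
$$u(y)-u(w)\ge\langle b-q,y-w\rangle\quad\text{for }w\in D,\ b\in\partial h(w),\ (y,q)\in G.\tag{10}$$

For $L\in\mathbb N$ let $A_L$ be the set of those $w\in X$ for which there exist
$$a\in\partial g(w),\quad b\in\partial h(w)\quad\text{with}\quad\|a\|\le L,\quad\|b\|\le L,\quad\|a-b\|\le\gamma.\tag{11}$$
By (3), $D=\bigcup_LA_L$. Each $A_L$ is closed. Indeed, if $w_k\to w$ with $w_k\in A_L$, then the corresponding bounded pairs $(a_k,b_k)$ have a weak\* convergent subnet. Its limit satisfies (11) at $w$, by the lower semicontinuity of $g$ and $h$ and the weak\* lower semicontinuity of the dual norm.

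The main step is to show that the sets $A_L$ are removable for calmness.

**Lemma 4.1.** *Let $U\subset G$ be bounded and relatively open, and let $L\in\mathbb N$. If $u$ is $\gamma$-calm at every $(x,p)\in U$ with $x\notin A_L$, then $u$ is $\gamma$-calm at every point of $U$.*

**Proof.** Put $\lambda:=\gamma+L+\sup\{\|q\|:(y,q)\in U\}$. Then $u$ is $\lambda$-calm at every $(x,p)\in U$: by (10) if $x\in A_L$, and by assumption otherwise.

Suppose that $u$ is not $\gamma$-calm at some $z=(x,p)\in U$. Then $x\in A_L$. Let $V\subset U$ be the neighbourhood of $z$ from Corollary 3.3(ii), and put
$$A:=\{w\in A_L:(w,q)\in V\text{ for some }q\}.$$
Thus $x\in A$, and $u$ is $\gamma$-calm at every $(y,q)\in V$ with $y\notin A$.

There are $\varepsilon>0$ and points $z_k=(x_k,p_k)\in G$ converging to $z$ such that
$$u(x_k)<u(x)-(\gamma+\varepsilon)r_k,\qquad r_k:=\|x_k-x\|.\tag{12}$$
Necessarily $r_k>0$. Put $e_k:=(x_k-x)/r_k$ and $x_k(t):=x+tr_ke_k$ for $t\in[0,1]$. After discarding finitely many terms, choose $\delta_k\in(0,1]$ with $\delta_k\to0$ and $\|p_k-p\|\le\delta_k^4$.

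The convex function $g_0:=g-g(x)-\langle p,\cdot-x\rangle$ is nonnegative, vanishes at $x$, and satisfies
$$g_0(x_k)\le\langle p_k-p,x_k-x\rangle\le r_k\delta_k^4.$$
Hence $g_0(x_k(t))\le r_k\delta_k^4$, which means that $p\in\partial_{r_k\delta_k^4}\,g(x_k(t))$. By Theorem 2.2 there are points $z_k(t)=(y_k(t),q_k(t))\in G$ with
$$\|y_k(t)-x_k(t)\|\le r_k\delta_k^2,\qquad\|q_k(t)-p\|\le\delta_k^2.\tag{13}$$
At the endpoints we choose $z_k(0)=z$ and $z_k(1)=z_k$. For large $k$ all the points $z_k(t)$ lie in $V$. Therefore the functions
$$v_k(t):=\frac{u(y_k(t))-u(x)}{r_k}$$
satisfy $v_k(0)=0$ and $|v_k(s)-v_k(t)|\le6\lambda(|s-t|+2\delta_k^2)$.

Pass to a subsequence that converges at all rational $t$. By the last estimate it converges everywhere on $[0,1]$ to a Lipschitz function $v$. We have $v(0)=0$, and $v(1)\le-\gamma-\varepsilon$ by (12). We claim that for each $t\in(0,1)$
$$v(s)\ge v(t)-\gamma|s-t|\quad\text{for all }s\text{ close enough to }t.\tag{14}$$
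This implies $v'\ge-\gamma$ almost everywhere, hence $v(1)\ge-\gamma$, which is a contradiction. So it remains to prove (14). Fix $t\in(0,1)$ and let
$$\omega:=\liminf_{k\to\infty}\frac{\operatorname{dist}(x_k(t),A)}{r_k}\in[0,1].$$

*Case 1: $\omega>0$.* Let $s\in[0,1]$ with $|s-t|<\omega/2$, and put $\kappa_k:=r_k/\delta_k$. By (13),
$$d_k:=\rho_{\kappa_k}(z_k(t),z_k(s))\le r_k\big(|s-t|+2\delta_k^2+2\delta_k+4\sqrt{6\delta_k}\big)=r_k\big(|s-t|+o(1)\big).$$
Every $(y,q)\in G$ with $\|(y,q)-z_k(s)\|_{\kappa_k}\le d_k$ satisfies
$$\|q-p\|\le\frac{d_k}{\kappa_k}+\delta_k^2=O(\delta_k)$$
and
$$\|y-x_k(t)\|\le d_k+r_k\delta_k^2+r_k|s-t|\le r_k\big(2|s-t|+o(1)\big).$$
So for large $k$ all such points lie in $V$ and have $y\notin A$. Thus $u$ is $\gamma$-calm at all of them, and Proposition 3.2 gives $v_k(t)-v_k(s)\le\gamma d_k/r_k$. In the limit we obtain (14).

*Case 2: $\omega=0$.* Along a further subsequence, which does not change $v$, there are $w_k\in A$ with $\|w_k-x_k(t)\|=o(r_k)$. Let $a_k,b_k$ satisfy (11) at $w_k$. For each $s\in[0,1]$, (13) shows that
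$$\frac{y_k(s)-w_k}{r_k}-(s-t)e_k\to0\quad\text{and}\quad q_k(s)\to p\quad\text{in norm}.$$
Since $(a_k)$ is bounded, monotonicity of $\partial g$ yields
$$0\le\frac{\langle q_k(s)-a_k,y_k(s)-w_k\rangle}{r_k}=(s-t)\langle p-a_k,e_k\rangle+o(1).$$
Taking $s=0$ and $s=1$, and recalling that $0<t<1$, we get $\langle p-a_k,e_k\rangle\to0$. Consequently $|\langle b_k-p,e_k\rangle|\le\gamma+o(1)$. Now (10) gives, for every $s\in[0,1]$,
$$\frac{u(y_k(s))-u(w_k)}{r_k}\ge(s-t)\langle b_k-p,e_k\rangle+o(1)\ge-\gamma|s-t|+o(1).$$
Both $w_k$ and $y_k(t)$ are first components of points of $V$, so
$$|u(w_k)-u(y_k(t))|\le6\lambda\|w_k-y_k(t)\|=o(r_k).$$
Hence $v_k(s)-v_k(t)\ge-\gamma|s-t|+o(1)$, and (14) follows. □

We finish by the category argument familiar from the classical monotonicity theorems for functions of one variable. Let $N$ be the set of points of $G$ at which $u$ is not $\gamma$-calm, and suppose $N\ne\varnothing$. Its closure $\overline N$ is complete and is covered by the closed sets $A_L\times X^*$. By Baire's theorem there are $L$ and a bounded relatively open set $U\subset G$ with
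$$\varnothing\ne\overline N\cap U\subset A_L\times X^*.$$
Lemma 4.1 then gives $N\cap U=\varnothing$. As $U$ is open in $G$, also $\overline N\cap U=\varnothing$, a contradiction. So $u$ is $\gamma$-calm everywhere on $G$, and by Corollary 3.3(i) it is $\gamma$-Lipschitz on $D$.

Let $\ell(x):=\inf_{y\in D}\{u(y)+\gamma\|x-y\|\}$. This is a $\gamma$-Lipschitz extension of $u$ to $X$. Given $x\in\operatorname{dom}g$, take the points $y_k$ of Lemma 2.4 for $\Phi\equiv1$. Then
$$h(x)\le\liminf_k h(y_k)=\lim_k\big(g(y_k)+\ell(y_k)\big)=g(x)+\ell(x).$$
Hence $h\le g+\ell$ on $X$.

If $\operatorname{dom}\partial h=D$, the same argument with Lemma 2.4 applied to $h$ gives $g\le h-\ell$ on $X$. This proves (a).

For (b), let $x\in\operatorname{dom}g$ and apply Lemma 2.4 with the gauge from (2). Then
$$h(x)\ge h(y_k)-s_h(y_k)\|x-y_k\|\ge g(y_k)+\ell(y_k)-\Phi(s_g(y_k))\|x-y_k\|,$$
and the right-hand side tends to $g(x)+\ell(x)$. □

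## 5. Proof of Theorem 1.3

Each $R_T^n$ is a supremum of continuous affine functions, hence convex and lower semicontinuous. Summing subgradient inequalities along a chain gives
$$g(\bar x)+\sum_{i=0}^{n-1}\langle q_{i+1},x_i-x_{i+1}\rangle\le g(x_1)+\langle q_1,x-x_1\rangle\le g(x).\tag{15}$$
So $h:=g(\bar x)+R_T$ belongs to $\Gamma(X)$ and $h\le g$. Since $R^1_T(\bar x)=0$, we have $h(\bar x)=g(\bar x)$. Adding one link to a chain shows that
$$R_T^{n+1}(x)\ge R^n_T(y)+\langle q,x-y\rangle\quad\text{for }x\in X,\ (y,q)\in\operatorname{gph}T.\tag{16}$$
Therefore $T\subset\partial h$. In particular (3) holds with $\gamma=0$, and $s_h\le s_T$, so (5) implies (2).

The first two assertions of (i) now follow from Theorem 1.1, where the constant is $0$ because $h(\bar x)=g(\bar x)$. In (6), the inequality $\le$ comes from (15). The inequality $\ge$ holds because $T\subset\partial h$ and $h=g$ on $D$.

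The first assertion of (ii) is Theorem 1.1(b), and the left inequality in (7) is (15). For the right inequality we follow the reduction to a segment used in [19, 3], with Lemma 2.4 keeping the chain inside $T$.

Let $(x,p)\in G$. Put $e:=(x-\bar x)/n$ and $w_j:=\bar x+je\in\operatorname{dom}g$ for $0\le j\le n$. Fix $j$ with $1\le j\le n-1$. Take $y_k\to w_j$ as in Lemma 2.4, and choose $q_k\in T(y_k)$ with $\|q_k\|\le2\Phi(s_g(y_k))$. Then $\langle q_k,w_j-y_k\rangle\to0$, so
$$\langle q_k,w_{j+1}-y_k\rangle=\langle q_k,y_k-w_{j-1}\rangle+2\langle q_k,w_j-y_k\rangle\ge g(y_k)-g(w_{j-1})+o(1).$$
By (16) and the lower semicontinuity of $R^j_T$,
$$R_T^{j+1}(w_{j+1})\ge R^j_T(w_j)+g(w_j)-g(w_{j-1}).$$
Sum over $j$ and use $R^1_T(w_1)=\langle\bar p,e\rangle$ to obtain
$$R^n_T(x)\ge\langle\bar p,e\rangle+g(x-e)-g(\bar x)\ge g(x)-g(\bar x)-\langle p-\bar p,e\rangle.$$
This is (7). □

## 6. Proof of Theorem 1.4

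Every infinite-dimensional Banach space contains a basic sequence $(e_n)_{n\ge1}$ of unit vectors [12, Theorem 1.a.5]. Extending its coefficient functionals by the Hahn–Banach Theorem, we get $e_n^*\in X^*$ and $C>0$ with $\langle e_n^*,e_m\rangle=\delta_{nm}$ and $\|e_n^*\|\le C$.

**Proof of (i).** For a sequence $\xi=(\xi_n)_{n\ge1}$ write $\Delta_n\xi:=\xi_{n+1}-\xi_n$. The set
$$K:=\{\xi\in[-1,1]^{\mathbb N}:|\Delta_n\xi|\le1-|\xi_n|\text{ for all }n\}$$
is convex, symmetric, and compact in the product topology. The map $J\xi:=\sum_n8^{-n}\xi_ne_n$ is an affine homeomorphism of $K$ onto a compact subset of $X$.

The functions $\varphi_n(t):=(1-4^{-n})|t|-t$ are convex, and
$$\varphi_n(t)\ge-4^{-n}t,\quad\text{with equality for }t\ge0.\tag{17}$$
Define
$$g(J\xi):=-\xi_1+\sum_{n\ge1}\varphi_n(\Delta_n\xi)\quad(\xi\in K),\qquad g:=+\infty\text{ outside }J(K),$$
and $h(x):=g(-x)$. The $n$-th term of the series is continuous, convex, and at least $-4^{-n}$ on $K$. Also $g(0)=0$. Hence $g,h\in\Gamma(X)$.

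Put $W(\xi):=\sum_n(1-4^{-n})|\Delta_n\xi|$. The linear parts of the series telescope, so each of $g(J\xi)$, $h(J\xi)$ is finite exactly when $W(\xi)<\infty$. In that case $\xi_\infty:=\lim_n\xi_n$ exists and
$$g(J\xi)=W(\xi)-\xi_\infty,\qquad h(J\xi)=W(\xi)+\xi_\infty.\tag{18}$$
Let $K_0$ be the set of those $\xi\in K$ with $|\xi_m|=1$ for some $m$.

*The two functions have a common subgradient at each point of $J(K_0)$.* Let $\xi\in K$ and $\xi_m=\sigma\in\{-1,1\}$. By the definition of $K$, $\xi_n=\sigma$ for all $n\ge m$. Take any $\zeta\in K$ with $W(\zeta)<\infty$, and put $d_n:=|\zeta_n-\sigma|=1-\sigma\zeta_n$. Then $|\Delta_n\zeta|\le d_n$, so $d_{n+1}\le2d_n$, and
$$\sum_{n\ge m}4^{-n}|\Delta_n\zeta|\le d_m\sum_{n\ge m}4^{-n}2^{n-m}\le d_m.$$
Also $\sum_{n\ge m}|\Delta_n\zeta|\ge|\zeta_\infty-\sigma|-d_m$. Therefore
$$\sum_{n\ge m}(1-4^{-n})|\Delta_n\zeta|\ge|\zeta_\infty-\sigma|-2d_m=|\zeta_\infty-\xi_\infty|+2\sigma(\zeta_m-\xi_m).$$
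There is a linear combination $q$ of $e_1^*,\dots,e_m^*$ such that for all $\zeta\in K$
$$\langle q,J\zeta\rangle=\sum_{n<m}(1-4^{-n})\operatorname{sgn}(\Delta_n\xi)\,\Delta_n\zeta+2\sigma\zeta_m.$$
The preceding estimate gives
$$W(\zeta)-W(\xi)-|\zeta_\infty-\xi_\infty|\ge\langle q,J\zeta-J\xi\rangle.$$
By (18), $q\in\partial g(J\xi)\cap\partial h(J\xi)$.

*There are no subgradients elsewhere.* Let $\xi\in K\setminus K_0$ with $W(\xi)<\infty$, and fix $m$. Define $\zeta_n:=\xi_n$ for $n\le m$ and
$$\zeta_{n+1}:=\zeta_n+1-|\zeta_n|=\min\{1,2\zeta_n+1\}\quad\text{for }n\ge m.$$
Then $\zeta\in K$. Since $1+\zeta_m>0$ and $1+\zeta_{n+1}=\min\{2,2(1+\zeta_n)\}$, the sequence $\zeta$ reaches $1$. So $\zeta\ne\xi$.

Since $\xi_{n+1}\le\min\{1,2\xi_n+1\}$, induction shows that $\tau_n:=\zeta_n-\xi_n\ge0$ for all $n$. Using (17), together with $\Delta_n\zeta\ge0$ for $n\ge m$ and $\tau_m=0$, we get
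$$g(J\xi)-g(J\zeta)\ge\sum_{n\ge m}4^{-n}(\tau_{n+1}-\tau_n)=3\sum_{n>m}4^{-n}\tau_n\ge2^m\sum_{n>m}8^{-n}\tau_n\ge2^m\|J\xi-J\zeta\|>0.$$
A subgradient of $g$ at $J\xi$ would thus have norm at least $2^m$ for every $m$. So none exists.

We conclude that $\operatorname{dom}\partial g=J(K_0)$. This set is symmetric, so it is also $\operatorname{dom}\partial h$. By (18), the values of $h-g$ on it are $2$ and $-2$. Finally, let $T=\partial g\cap\partial h$ and $\bar x=J(1,1,\dots)$. Inequality (15), applied to $h$, gives
$$R_T(-\bar x)\le h(-\bar x)-h(\bar x)=-2,\qquad\text{whereas}\qquad g(-\bar x)-g(\bar x)=2.$$
So (4) fails at $-\bar x$. □

**Proof of (ii).** Since (1) fails and $\Phi$ is nondecreasing, $\sum_n2^n/\Phi(2^n)<\infty$. Choose $N$ so that the numbers $t_n:=2^{N+n}$ satisfy $\Phi(t_n)\ge4Ct_n$ for all $n\ge0$. For $n\geq1$ put $\alpha_n:=1/\Phi(t_{n-1})$. Then $S:=\sum_{n\ge1}t_n\alpha_n$ is finite and positive.

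On the compact convex set $P:=\{\sum_n\xi_ne_n:0\le\xi_n\le\alpha_n\}$ define
$$g\Big(\sum_n\xi_ne_n\Big):=\sum_nt_n\xi_n,$$
and let $g:=+\infty$ outside $P$. The function $g$ is continuous and affine on $P$, so $g\in\Gamma(X)$. If $x\in P$ has $\xi_m>0$, then decreasing this coordinate shows that every $p\in\partial g(x)$ satisfies $\|p\|\ge\langle p,e_m\rangle\ge t_m$. Hence every point of $\operatorname{dom}\partial g$ has only finitely many nonzero coordinates.

Set
$$q_0:=0,\qquad q_m:=\sum_{n=1}^mt_ne_n^*-\frac{\Phi(t_m)}{2C}\,e^*_{m+1}\quad(m\ge1),\qquad h:=\sup_{m\ge0}q_m.$$
Then $h\le g$ and $h\in\Gamma(X)$. For $x\in\operatorname{dom}\partial g$ let $m$ be the index of the last nonzero coordinate of $x$, with $m=0$ for $x=0$, and put $T(x):=\{q_m\}$. Since $\langle q_m,x\rangle=g(x)$, we have $h(x)=g(x)$ and $q_m\in\partial g(x)\cap\partial h(x)$. For $m\ge1$,
$$\|q_m\|\le2Ct_m+\tfrac12\Phi(t_m)\le\Phi(t_m)\le\Phi(s_g(x)).$$
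As $q_0=0$, conditions (5) and (2) hold.

Let $\hat x:=\sum_n\alpha_ne_n$. Then $g(\hat x)=S$, while $\langle q_m,\hat x\rangle\le S-\frac1{2C}$ for all $m\ge1$. Hence
$$h(\hat x)\le\max\Big\{0,\,S-\frac1{2C}\Big\}<g(\hat x).$$
Finally, $T\subset\partial h$ and $h(\bar x)=g(\bar x)$, so (15) applied to $h$ gives $g(\bar x)+R_T(\hat x)\le h(\hat x)$. □
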